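# Deep Exploration Without Uncertainty: Context-Free Noise Suffices for Learned World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably efficient exploration usually rests on an estimate of what the learner does not know, and such estimates are hard to obtain for deep networks. Sample Average Uncertainty (SAU) offered a much cheaper alternative for deep bandits: perturb the predictions of a single network with noise that ignores the context. It was left open whether a rule of this kind can be provably efficient with deep models, and whether it can be carried from bandits to reinforcement learning.

We answer both questions in the affirmative. Our rule, *Pareto-greedy*, adds one heavy-tailed number to a random latent unit of a learned model and another to a random action, and then acts greedily. The law of this noise is fixed in advance and depends on no context, count or confidence set. Suppose that the learned models have $d$ latent units and that their cumulative squared residual on past episodes is at most $\beta$. We prove that the regret over $N$ episodes of length $H$ with $K$ actions is $\widetilde O(d^2H^{4.5}\sqrt{KN\beta})$. **The environment may be an arbitrary contextual Markov decision process**, and the learned representation may change completely between episodes. The dependence on $K$, $N$ and $\beta$ is optimal up to logarithms. The theorem covers deep contextual bandits, block MDPs with unknown encoders, and continuous latent dynamics of unbounded rank. We also show that heavy tails are necessary for such a guarantee, and that SAU as published can incur regret $N^{1-o(1)}$ with two arms.

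## 1 Introduction

An agent that learns from its own actions has to give up some reward in order to gather information. The classical ways of deciding how much, optimism [1] and Thompson Sampling [2], both quantify the uncertainty of the agent's model. For neural networks this can only be done approximately, and the approximations often lose to simple baselines [3].

Zhu and Rigotti [4] proposed to drop model uncertainty altogether. Their method, SAU, trains one network and adds to each predicted value a bonus or a Gaussian perturbation, whose size comes from the action's count and past residuals. The perturbation is *context-free*: it is generated without looking at the current observation. This makes SAU as easy to deploy as epsilon-greedy, and it performed very well on deep bandit benchmarks. Its regret analysis, however, was limited to multi-armed bandits, and the extension to reinforcement learning (RL) was posed as a direction for future work.

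There is good reason to doubt that such an extension exists. Noise on the actions can need exponentially many episodes to find a distant reward [5]. Noise on the rewards can direct the agent to distant states, but with rich observations it must be attached to a learned representation. That representation is least reliable where data are missing, it may predict routes that do not exist, and it changes whenever the model is refitted.

In this paper we show that none of these obstacles requires a measure of uncertainty. We keep the design of SAU, a single fitted model with context-free noise, and change the law of the noise. The resulting rule has $\sqrt N$ regret whenever models with a finite latent layer fit the episodes played so far. Nothing else is assumed about the environment or about how the models are trained.

We first describe the rule. We then use two-armed bandits to show why the noise of SAU has to be changed. Finally we state the main theorem and derive its consequences for deep bandits and for RL with learned representations.

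## 2 Problem Formulation: Contextual Bandits and Reinforcement Learning

Episode $n=1,\dots,N$ begins with a context $c_n$, drawn independently from a fixed unknown law. At each step $h=1,\dots,H$ the agent sees an observation $x_h\in\mathcal X_h$, takes an action $a_h\in\mathbb K=\{1,\dots,K\}$ and receives a reward $r_h\in[0,1/H]$.

The sets $\mathcal X_h$ are disjoint, $\mathcal X$ is their union, and $x_{H+1}$ is a fixed terminal symbol. Observations and rewards take finitely many values, but no bound depends on how many. The case $H=1$ is the contextual bandit.

A *model* $M$ specifies, for each context, the law $M(\cdot\mid x,a)$ of the reward and the next observation. We leave the context out of the notation. The environment is an arbitrary model $M^\star$. All models share the environment's law of $x_1$, which the agent never needs to know.

A *policy* is a map $\pi:\mathcal X\to\mathbb K$. Under $M$ it has trajectory law $P_M^\pi$, expected return $V_M^\pi\in[0,1]$ and gap $\Delta_M(\pi)=\max_{\pi'}V_M^{\pi'}-V_M^\pi$. If $\pi_n$ is played in episode $n$, the *expected regret* is

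$$R(N)=\sum_{n=1}^N\mathbb E\,\Delta_{M^\star}(\pi_n).$$

We write $D^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$ for the squared Hellinger distance.

## 3 Exploration based on Context-Free Noise

### 3.1 Latent units and prediction residuals

The only structure that we use belongs to the agent's own models.

**Definition 1.** A model $M$ has *width* $(d,\kappa)$, where $\kappa\ge1$, if in each context it comes with activations $\psi_1,\dots,\psi_d:\mathcal X\times\mathbb K\to[0,1]$, and there are measures $\nu_{h,z}$ on $\mathcal X_h$ of mass at most one such that

$$\sum_{z=1}^d\psi_z(x,a)\,\nu_{h,z}(x')\ \le\ M(x'\mid x,a)\ \le\ \kappa\sum_{z=1}^d\psi_z(x,a)\,\nu_{h,z}(x')\tag{1}$$

for all $2\le h\le H$, $x\in\mathcal X_{h-1}$, $a\in\mathbb K$ and $x'\in\mathcal X_h$. We call each pair $u=(h,z)$, with $1\le h\le H$ and $1\le z\le d$, a *unit*.

The definition places no restriction on the predicted rewards. It includes the following cases.

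- **Value networks.** When $H=1$, every model has width $(1,1)$.
- **Discrete latent states.** Suppose that a network with a softmax output draws a code $z$, and a decoder draws $x'$ from $z$. The width is $(d,1)$. Block MDPs [6] and latent variable models [7] have this form.
- **Continuous latent states.** Suppose that a decoder draws $x'$ from $F(x,a)+\sigma\varepsilon$, where $F$ is any map into $[0,1]^k$ and $\varepsilon$ has independent standard Laplace coordinates. Cut the cube into $d=\lceil k/\sigma\rceil^k$ equal cubic cells and let $\psi_z$ indicate the cell of $F(x,a)$. Moving $F(x,a)$ to the center of its cell changes the latent density by a factor within $e^{\pm1/2}$. The width is therefore $(d,e)$, although the transition matrix may have arbitrarily large rank.

Before episode $n$ the agent fits a model $M_n$ of width $(d,\kappa)$ to the past episodes, by any method. Let $p_j$ be the law of the policy that it would play in episode $j$, given $M_j$ and a context. The *cumulative residual* of $M_n$ in that context is

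$$S_n=\sum_{j<n}\mathbb E_{\pi\sim p_j}\,D^2\big(P_{M_n}^\pi,P_{M^\star}^\pi\big).\tag{2}$$

We write $\mathbb E S_n$ for its mean over the history and an independent context. This is a supervised learning quantity, since it tests $M_n$ only on the distributions that generated its training data.

### 3.2 Pareto-greedy exploration

**Algorithm 1: Pareto-greedy with scale $\eta\in(0,1]$.** In each episode $n$:

1. Fit $M_n$ and observe the context.
2. Draw independently a uniform unit $(h,z)$, a uniform step $h'$, a uniform action $a'$, and $\xi,\xi'$ uniform on $(0,1)$. Set
$$B=\eta/\xi,\qquad B'=B/\xi'.$$
3. Compute the optimal action values $\widetilde Q$ of $M_n$ after adding $B\,\psi_z(x,a)$ to the reward at step $h-1$. If $h=1$, add nothing.
4. At each observation $x$, play
$$\pi_n(x)=\arg\max_a\Big\{\widetilde Q(x,a)+B'\,\mathbf 1\{x\in\mathcal X_{h'},\ a=a'\}\Big\}.$$

Ties are broken in a fixed order.

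The first perturbation pays the agent to activate a latent unit, and the agent plans for it. The second is a context-free bonus on one action, as in SAU, and is not planned for. Both are usually of order $\eta$, but $\Pr(B>y)=\eta/y$ for $y\ge\eta$. All the draws in step 2 could be made before learning starts, and each episode takes one call to a planner.

### 3.3 Novelty and comparison with related approaches

**Inverse gap weighting.** Trying an action with probability inversely proportional to its predicted gap is optimal in contextual bandits [8, 9, 10]. Our tail $\eta/y$ imitates this without reading the gaps, and for $H=1$ we recover the known rate.

The method was extended to tabular and contextual MDPs by weighting a policy cover, with online estimators in [11] and offline estimators in [12]. Recent work improves the rates and oracle costs [13, 14, 15]. The offline results for contextual MDPs [12, 13, 14] have better dependence on $H$ than ours, but they require observed states and scale with their number. The general conversion from offline to online estimation under coverability [16] leads to regret of order $N^{3/4}$, as noted in [14].

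**Learned representations.** Planning to reach each learned latent state is an established idea [6, 7, 17, 18], used there in dedicated exploration phases that proceed layer by layer. Other methods compute uncertainty bonuses from the learned model [19, 20, 21]. These works prove sample complexity bounds, which give regret $N^{2/3}$ at best by exploring first and then committing. Regret $\sqrt N$ is attainable by searching over confidence sets of value functions [22, 23]. All of these results assume structure in the environment.

**Random perturbations.** Randomized value functions [5] and bonus-free ensembles [24] use randomness that shrinks where data accumulate, so it represents uncertainty. Fixed distributions of random rewards have been studied empirically [25], and diverse sets of tasks can make myopic exploration efficient [26]. Heavy-tailed perturbations are known to be useful in adversarial bandits [27].

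The new conclusion here is $\sqrt N$ regret **with a learned representation, from a fixed noise law, under a condition on residuals alone**. The proof borrows the comparison of predicted and true gaps from [10] and the division into known and unknown states from [28].

## 4 Context-Free Noise in Multi-Armed Bandits

### 4.1 SAU can stop exploring

In a multi-armed bandit, SAU [4, Algorithm 1] keeps for each arm a count $n_a$, a sample mean $\hat\mu_a$ initialized in $[0,1]$, and a number $\Sigma_a$ equal to one plus the sum of past squared prediction errors. After playing each arm once, SAU-Sampling maximizes independent draws from $\mathcal N(\hat\mu_a,\Sigma_a/n_a^2)$. SAU-UCB maximizes $\hat\mu_a+\sqrt{\Sigma_a\log n}/n_a$.

**Proposition 1.** *Let arm 1 have Bernoulli$(1/2)$ rewards and let arm 2 always pay $1/4$. Both versions of SAU have $R(N)\ge Ne^{-O(\sqrt{\log N})}$.*

*Proof.* See Appendix A.1. ∎

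For SAU-Sampling this contradicts the logarithmic bound in [4, Theorem 1]. The proof of that bound replaces a probability conditional on the history by an unconditional one inside a reciprocal. The failure occurs on a rare event, so it is compatible with the experiments in [4].

### 4.2 The tail of the noise is forced

Consider any rule that plays $\arg\max_a(\hat\mu_a+Z_a)$ in a two-armed bandit. The vector $Z$ is drawn independently in each round from one law, which may depend on $N$. Let $F(y)$ be the probability of playing arm 2 when $\hat\mu_1-\hat\mu_2=y$.

**Proposition 2.** *Suppose that the rule has regret at most $R$ in every Bernoulli bandit, for every sequence of predictions with $S_n\le1$ for all $n$. Then*

$$\frac1{11Ry}\le F(y)\le\frac R{Ny}\qquad\text{whenever }\ \frac{4R}N<y\le\frac14.$$

*Proof.* See Appendix A.2. ∎

When $R=O(\sqrt N)$, the two bounds force $F(y)$ to be of order $1/(y\sqrt N)$ throughout this range. Up to a logarithm, this is the tail that Algorithm 1 produces with $\eta=N^{-1/2}$. It excludes Gaussian noise and epsilon-greedy at any fixed scale.

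## 5 Deep Contextual Bandits and Deep Reinforcement Learning

### 5.1 Small residuals imply small regret

**Theorem 1.** *Let the environment be arbitrary. Run Algorithm 1 with any fitting method whose models have width $(d,\kappa)$ and satisfy $\mathbb ES_n\le\beta$ for all $n\le N$, where $\beta\ge1$. Put $\ell=\log(12H/\eta)$. There is an absolute constant $C$ such that, in every episode $n\le N$,*

$$\mathbb E\,\Delta_{M^\star}(\pi_n)\ \le\ 2\eta\ell^2+C\,\frac{(\kappa d)^4H^9K\ell^3\,\beta}{\eta\,n}.\tag{3}$$

*In particular, $\eta=\min\{1,(\kappa d)^2H^{4.5}\sqrt{K\beta/N}\}$ gives*

$$R(N)=\widetilde O\Big((\kappa d)^2H^{4.5}\sqrt{KN\beta}\Big).$$

*Proof.* See Appendix B. ∎

Theorem 1 says that an agent which fits its past episodes cannot stay wrong about any valuable policy. The agent need not know $\beta$ or $\kappa$: the choice $\eta=N^{-1/2}$ still gives regret $\widetilde O((\kappa d)^4H^9K\beta\sqrt N)$. The models need not be correct either. If $\mathbb ES_n\le\beta_0+\zeta^2n$, then taking $\beta=\beta_0+\zeta^2N$ adds to the tuned bound a term that is linear in $\zeta N$.

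The proof has three parts.

1. We treat the latest model $M_n$ as if it were the environment. It has latent units, so we can use it to assign a quota of visits to each observation. The real environment becomes one more model that fits the same data, which is why it needs no structure.
2. We show that each earlier model steers the agent toward any set that can be reached cheaply. Its route may be imaginary. In that case the agent runs into observations whose quota is unfilled, and this can only happen a limited number of times.
3. An induction on the accuracy shows that every model that fits the data evaluates every policy correctly, up to a quarter of that policy's gap and a small additive error.

The second part explains the two perturbations. A bonus large enough to force a poor action could also divert the planner to a costly route on which the model is unreliable. Algorithm 1 lets $B$ choose the route and $B'$ choose the action.

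### 5.2 Models trained by maximum likelihood

**Corollary 1.** *Let $\mathcal M$ be a finite class of at least two models of width $(d,\kappa)$ that contains $M^\star$. If $M_n$ maximizes the likelihood of the past episodes over $\mathcal M$, then Algorithm 1, tuned as in Theorem 1, has*

$$R(N)=\widetilde O\Big((\kappa d)^2H^{4.5}\sqrt{KN\log|\mathcal M|}\Big).$$

*Proof.* See Appendix C.1. ∎

This applies to all three examples of Section 3.1, with arbitrary dependence on the context. The factor $\sqrt{KN\log|\mathcal M|}$ is unavoidable up to logarithms already for $H=1$ [29]. In that case, with binary rewards, the algorithm trains a value network by cross-entropy and adds one random number to one random output. It thus replaces epsilon-greedy in the manner that [4] intended, with near-optimal regret.

### 5.3 Rich observations without a decoder

Generating observations is often the hardest part of a world model. In block MDPs it can be avoided.

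Suppose that there is no context, that rewards lie in $\{0,1/H\}$, and that

$$M^\star(r,x'\mid x,a)=T^\star_h\big(r,\phi^\star(x')\mid\phi^\star(x),a\big)\,o(x').$$

Here $\phi^\star$ belongs to a known finite class $\Phi$ of encoders with values in $\{1,\dots,d\}$. The emission weights $o$ sum to one on each nonempty cell of $\phi^\star$ in each layer. They are otherwise arbitrary and unknown.

For an encoder $\phi$, let $\mathsf N_h^\phi(z,a,r,z')$ count the past encoded transitions at step $h$, with marginals $\mathsf N^\phi_h(z,a)$ and $\mathsf N^\phi_h(z')$. The agent chooses the encoder that maximizes

$$I(\phi)=\sum_{h,z,a,r,z'}\mathsf N^\phi_h(z,a,r,z')\log\frac{\mathsf N^\phi_h(z,a,r,z')}{\mathsf N^\phi_h(z,a)\,\mathsf N^\phi_h(z')},$$

a mutual information criterion of the kind used for word clustering in [30].

It then runs Algorithm 1 in the $d$-state MDP given by the empirical frequencies $\widehat T_h(r,z'\mid z,a)$, taking $\psi_{z'}$ to be the probability of the next code $z'$. For an unseen pair $(z,a)$ it uses the pooled frequencies of $(r,z')$ at that step. In the first episode it uses any model of width $(d,1)$.

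**Corollary 2.** *With $\eta$ tuned as in Theorem 1, this agent has*

$$R(N)=\widetilde O\Big(d^2H^{4.5}\sqrt{KN\,(\log|\Phi|+Hd^2K)}\Big).$$

*Proof.* See Appendix C.2. ∎

Each episode requires one optimization over encoders and one run of tabular value iteration.

## 6 Conclusion and Discussion

SAU suggested that exploration can be separated from the estimation of model uncertainty. We have shown that this holds well beyond bandits, provided that the noise is heavy-tailed and also enters a latent layer. One fixed noise law then converts a supervised guarantee on past data into $\sqrt N$ regret.

The result has limitations. We have not optimized the powers of $d$ and $H$, and the constant in our proof is very large. Fitting and planning are treated as subroutines, so the theorem does not show that gradient descent finds a model with small residuals. The width of a continuous latent space grows exponentially with its dimension. We also report no experiments. Extending the analysis to factored latent codes and to partially observed environments would bring it closer to the world models used in practice.

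## References

[1] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[2] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

[3] C. Riquelme, G. Tucker, J. Snoek. Deep Bayesian bandits showdown. *ICLR*, 2018.

[4] R. Zhu, M. Rigotti. Deep bandits show-off: Simple and efficient exploration with deep networks. arXiv:2105.04683, 2021.

[5] I. Osband, B. Van Roy, D. Russo, Z. Wen. Deep exploration via randomized value functions. *JMLR*, 2019.

[6] S. Du et al. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.

[7] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

[8] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

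[9] D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[10] D. Simchi-Levi, Y. Xu. Bypassing the monster. *Mathematics of Operations Research*, 2022.

[11] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[12] J. Qian, H. Hu, D. Simchi-Levi. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. arXiv:2405.17796, 2024.

[13] O. Levy, A. Rosenberg, A. Cohen, Y. Mansour. Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation. arXiv:2602.13706, 2026.

[14] Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026.

[15] H. Hu, J. Qian, D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.

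[16] D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation. *NeurIPS*, 2024.

[17] D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.

[18] Z. Mhammedi, D. Foster, A. Rakhlin. Representation learning with multi-step inverse kinematics. *ICML*, 2023.

[19] M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. arXiv:2110.04652, 2021.

[20] X. Zhang et al. Efficient reinforcement learning in block MDPs: A model-free representation learning approach. arXiv:2202.00063, 2022.

[21] Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.

[22] K. Dong, J. Peng, Y. Wang, Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*, 2020.

[23] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

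[24] A. Cassel, A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.

[25] S. Mahankali et al. Random latent exploration for deep reinforcement learning. *ICML*, 2024.

[26] Z. Xu, Z. Xu, R. Jiang, P. Stone, A. Tewari. Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks. arXiv:2403.01636, 2024.

[27] J. Honda, S. Ito, T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. *ALT*, 2023.

[28] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

[29] A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.

[30] P. Brown et al. Class-based n-gram models of natural language. *Computational Linguistics*, 1992.

[31] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

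## Appendix A. Multi-armed bandits

### A.1 Proof of Proposition 1

Let $m=\lceil\sqrt{128\log(2N)}\rceil$. Condition on the first $m$ rewards of arm 1 being zero, an event of probability $2^{-m}$. After the two initial rounds, and as long as $n_1\le m$, we have $\hat\mu_1=0$ and $\hat\mu_2=1/4$. Only the first prediction error of each arm can be nonzero, so $\Sigma_1,\Sigma_2\le2$.

For SAU-UCB, the index of arm 1 at $n_1=m$ is at most $\sqrt{2\log N}/m\le1/8$. Arm 1 is therefore never played again.

For SAU-Sampling, each round with $n_1\le m$ selects arm 2 with probability at least $1/2$. With probability at least $2^{-m}$, rounds $3,\dots,m+2$ all do so. In any later round with $n_1=m$, the difference of the two perturbations has variance at most $4/m^2$. Arm 1 is then selected with probability at most $e^{-m^2/128}\le1/(2N)$.

In both cases arm 1 is played at most $m$ times with probability at least $4^{-m}/2$. Hence $R(N)\ge4^{-m}(N-m)/8$. ∎

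### A.2 Proof of Proposition 2

If the means are $(1/2,1/2-y)$ and are predicted exactly, the regret is $NyF(y)$. This proves the upper bound and shows that $F(y)\le1/4$.

Now let the true means be $(1/2,1/2+y)$. The squared Hellinger distance between the two laws of arm 2 is $2-2\sqrt{1-4y^2}\le8y^2$. Predict $(1/2,1/2-y)$ as long as $8y^2F(y)(n-1)\le1$, and predict the truth afterwards. Then $S_n\le1$ for all $n$, and

$$R\ge\frac{3y}4\min\Big\{N,\frac1{8y^2F(y)}\Big\}.$$

Since $3yN/4>R$, the minimum is the second term. Thus $F(y)\ge3/(32Ry)\ge1/(11Ry)$. ∎

## Appendix B. Proof of Theorem 1

Fix an episode $n$, a context and a realization of $M_1,\dots,M_n$. These determine the laws $p_j$ and the numbers $S_j$ for $j\le n$. We average over the context and the models only at the end.

For a model $M$, let $\rho_M^\pi(x)$ be the probability of visiting $x$, and let $\rho_M^\pi(W)=\sum_{x\in W}\rho^\pi_M(x)$. Let $P_M^\pi[W]$ be the probability of visiting $W$ at least once. Thus $P_M^\pi[W]\le\rho_M^\pi(W)$, with equality if $W$ lies in one layer.

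Let $Q_M$ be the optimal action values and put $g_M(x,a)=\max_{\bar a}Q_M(x,\bar a)-Q_M(x,a)\in[0,1]$. Telescoping gives

$$\Delta_M(\pi)=\sum_x\rho_M^\pi(x)\,g_M(x,\pi(x)).\tag{4}$$

Suppose that $M$ has width $(d,\kappa)$. For a unit $u=(h,z)$ with $h\ge2$, let $q_u^\pi=\mathbb E_M^\pi\,\psi_z(x_{h-1},a_{h-1})$. For $h=1$, let $q_u^\pi=1/d$ and let $\nu_u$ be the law of $x_1$. Taking expectations in (1) gives

$$\sum_uq_u^\pi\nu_u(x)\le\rho_M^\pi(x)\le\kappa\sum_uq_u^\pi\nu_u(x).\tag{5}$$

### B.1 Two lemmas

The first lemma collects standard comparisons between models (see also [11]).

**Lemma 1.** *Let $M,M'$ be any models, $\pi$ a policy, and $e(x)=D\big(M(\cdot\mid x,\pi(x)),M'(\cdot\mid x,\pi(x))\big)$. For every step $h$ and every $W\subseteq\mathcal X$:*

*(a)* $|V_M^\pi-V_{M'}^\pi|\le\sum_x\rho_M^\pi(x)e(x)$.

*(b)* $\sum_{x\in\mathcal X_h}\rho_M^\pi(x)e(x)^2\le4D^2(P_M^\pi,P_{M'}^\pi)$.

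*(c)* $\big|\sqrt{P_M^\pi[W]}-\sqrt{P_{M'}^\pi[W]}\big|\le\sum_{k=1}^H\big(\sum_{x\in\mathcal X_k\setminus W}\rho_M^\pi(x)e(x)^2\big)^{1/2}$.

*Proof.* (a) The difference of values is a sum over $x$, with weights $\rho_M^\pi(x)$, of the difference between the two kernels applied to $r+V_{M'}^\pi(x')$. This function takes values in $[0,1]$, and total variation is at most $D$.

(b) Let $\rho,\rho'$ be the laws of $x_h$ in the two models. The left side equals $D^2(\rho\otimes M,\rho\otimes M')$. By the triangle and data processing inequalities, its square root is at most $D(\rho\otimes M,\rho'\otimes M')+D(\rho',\rho)\le2D(P_M^\pi,P_{M'}^\pi)$.

(c) Consider the process that uses $M$ for its first $k$ transitions and $M'$ afterwards, and that stops on entering $W$. Let $A_k$ be its probability of entering $W$. Processes $k-1$ and $k$ differ only in the kernel at step $k$, which is used only if $x_1,\dots,x_k\notin W$. Their squared Hellinger distance is thus at most $\sum_{x\in\mathcal X_k\setminus W}\rho_M^\pi(x)e(x)^2$. By data processing, this also bounds $(\sqrt{A_k}-\sqrt{A_{k-1}})^2$. Take square roots and sum over $k$. ∎

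The second lemma concerns the noise in episode $j$. A subscript $j$ on $\Delta,g,Q,V,P,\rho$ refers to the model $M_j$. The *planned policy* $\tilde\pi$ is the greedy policy of $\widetilde Q$. It depends on the noise only through $(u,B)$, and it maximizes $V_j^\pi+Bq_u^\pi$.

**Lemma 2.** *(a) The played policy agrees with $\tilde\pi$ before step $h'$. At $x\in\mathcal X_{h'}$ it plays $a'$ whenever $B'>B+g_j(x,a')$. Moreover, $\Pr(B'>B+y\mid B)=B/(B+y)$ for $y\ge0$.*

*(b)* $\mathbb E_{\pi\sim p_j}\Delta_j(\pi)\le\eta\ell^2$.

*Proof.* Part (a) follows from $Q_j\le\widetilde Q\le Q_j+B$ and the definition of $B'$.

For (b), apply (4) to the perturbed rewards. The played policy loses at most $B'$ in perturbed return, so its gap in $M_j$ is at most $\min\{1,B+B'\}\le2\min\{1,B'\}$. For $y\ge\eta$ we have $\Pr(B'>y)=(\eta/y)(1+\log(y/\eta))$. Integrating,

$$\mathbb E\min\{1,B'\}=\eta\Big(1+\log\tfrac1\eta+\tfrac12\log^2\tfrac1\eta\Big)\le\tfrac12\eta\ell^2.\qquad∎$$

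### B.2 The reference model and its quotas

From now on, $V,\Delta,P,\rho$ without a subscript refer to the **latest model $M_n$**. For any model $M'$, put

$$e_{M'}(x,a)=D\big(M_n(\cdot\mid x,a),M'(\cdot\mid x,a)\big)\le\sqrt2.$$

Let $\bar\rho_j(x,a)$ be the probability of visiting $(x,a)$ when a policy drawn from $p_j$ is run in $M_n$.

Fix a number $s\ge1$, to be chosen in B.5. We use three terms.

- A model $M'$ *fits at time $t$* if, for every $h$,
$$\sum_{j<t}\ \sum_{x\in\mathcal X_h,\,a}\bar\rho_j(x,a)\,e_{M'}(x,a)^2\le s.\tag{6}$$
- An episode $j<n$ is *good* if $M_j$ fits at time $j$.
- A model $M'$ is *$\epsilon$-accurate* if $|V_{M'}^\pi-V^\pi|\le(\Delta(\pi)+\epsilon)/4$ for all $\pi$.

The optimal value of an $\epsilon$-accurate model is within $\epsilon/4$ of that of $M_n$. Consequently

$$\tfrac34\Delta(\pi)-\tfrac\epsilon2\le\Delta_{M'}(\pi)\le\tfrac54\Delta(\pi)+\tfrac\epsilon2.\tag{7}$$

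Fix $\epsilon\in[\eta,2]$ and set

$$w=\kappa dH,\qquad\Gamma=12H\ell,\qquad L=2^{10}wH^2\Gamma,\qquad\alpha=\frac{\eta}{2^{16}w^2H}.$$

Using the units of $M_n$, define the measure

$$\mu=\kappa\sum_u\Big(\max_\pi\frac{q_u^\pi}{\Delta(\pi)+\epsilon}\Big)\nu_u.$$

By (5), and because there are $dH$ units,

$$\rho^\pi(x)\le(\Delta(\pi)+\epsilon)\,\mu(x)\ \text{ for all }\pi,x,\qquad\mu(\mathcal X)\le w/\epsilon.\tag{8}$$

Conversely, for any set $U$, take the unit that contributes most to $\mu(U)$ and the policy $\pi$ that attains its maximum. The lower bound in (5) gives

$$P^\pi[U]\ge(\Delta(\pi)+\epsilon)\,\mu(U)/w.\tag{9}$$

Consider running the rule of episode $j$ in $M_n$. Let $f_j(x)$ be the probability that $x_{h'}=x$ and $B'>B+1$. This event is independent of $a'$, and on it $a'$ is played, by Lemma 2(a). Hence $\bar\rho_j(x,a)\ge f_j(x)/K$ for every $a$.

The observations whose quota is unfilled form the decreasing sets

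$$U_j=\Big\{x:\sum_{i<j}f_i(x)<KLs\,\mu(x)\Big\}.$$

By (8), $f_j(x)\le3\mu(x)\le KLs\,\mu(x)$. An observation therefore collects at most twice its quota in the episodes in which it belongs to $U_j$. For every $k$, this gives

$$\sum_{k\le j<n}f_j(U_j)\le2KLs\,\mu(U_k).\tag{10}$$

Outside $U_j$ we have $\sum_{i<j}\bar\rho_i(x,a)\ge Ls\,\mu(x)$ for every action. If $j$ is good, then (6) and (8) give

$$\sum_{x\in\mathcal X_h\setminus U_j}\rho^\pi(x)\,e_{M_j}(x,\pi(x))^2\le\frac{\Delta(\pi)+\epsilon}L.$$

By Lemma 1(c), for every good $j$, every $\pi$ and every $W\supseteq U_j$,

$$\Big|\sqrt{P^\pi[W]}-\sqrt{P_j^\pi[W]}\Big|\le H\sqrt{\frac{\Delta(\pi)+\epsilon}L}.\tag{11}$$

### B.3 Cheap targets are visited

Call an episode $j$ *useful* if it is good and $M_j$ is $2\epsilon$-accurate.

**Lemma 3.** *Let $j$ be useful, $\pi$ a policy, $G\subseteq\mathcal X$ and $0<\gamma\le\Gamma$. Put $p=P^\pi[G\cup U_j]$ and suppose that $\Delta(\pi)+\epsilon\le\gamma p$. Then*

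$$K\gamma\sum_{x\in G}\bar\rho_j(x,\pi(x))+\Gamma f_j(U_j)\ \ge\ \alpha p.\tag{12}$$

*Proof.* In this proof, $q$ and $\nu$ refer to the units of $M_j$.

*Step 1: the model $M_j$ sees the target.* By (11), $\rho_j^\pi(G\cup U_j)\ge p/4$. By (7), $\Delta_j(\pi)\le2\gamma p$. Let

$$Y=U_j\cup\{x\in G:g_j(x,\pi(x))\le16\gamma\}.$$

By (4), the part of $G$ outside $Y$ has $\rho_j^\pi$-mass at most $p/8$. So $\rho_j^\pi(Y)\ge p/8$.

Write $q_u=q_u^\pi$ and $\theta_u=\nu_u(Y)\le1$. By (5), $\sum_uq_u\theta_u\ge p/(8\kappa)$. Call $u$ *heavy* if $q_u\theta_u\ge p/(16w)$. The other units contribute at most $p/(16\kappa)$, so

$$\sum_{u\text{ heavy}}q_u\theta_u\ge\frac p{16\kappa}.\tag{13}$$

*Step 2: a bonus attracts the planner at a controlled cost.* Fix a heavy unit $u$ and let $b=4\gamma p/q_u$. Since $\gamma p\ge\epsilon\ge\eta$ and $q_u\le1$, we have $b\ge\eta$. The probability that the algorithm draws $u$ and a bonus $B\in[b,2b]$ is therefore $\eta/(2b\,dH)$.

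Condition on such a draw. Heaviness gives $B\le128w\gamma\theta_u$. Let $\tilde q=q_u^{\tilde\pi}$. The optimality of the planned policy gives

$$B\tilde q-\Delta_j(\tilde\pi)\ \ge\ Bq_u-\Delta_j(\pi)\ \ge\ Bq_u/2.$$

Thus $\tilde q\ge q_u/2$ and $\Delta_j(\tilde\pi)\le B\tilde q$. With $\tilde p=\tilde q\theta_u\ge p/(32w)$, we obtain

$$\Delta_j(\tilde\pi)\le128w\gamma\tilde p,\qquad\epsilon\le\gamma p\le32w\gamma\tilde p.$$

*Step 3: the plan also works in $M_n$.* By (7), applied with accuracy $2\epsilon$,

$$\Delta(\tilde\pi)+\epsilon\le\tfrac43\Delta_j(\tilde\pi)+\tfrac73\epsilon\le256w\gamma\tilde p.$$

By (5), applied in the layer of $u$, we have $P_j^{\tilde\pi}[Y]\ge\tilde p$. Since $Y\supseteq U_j$, inequality (11) applies to $\tilde\pi$ and $Y$. Its right side is at most $\sqrt{\tilde p}/2$, by the choice of $L$. Hence

$$\rho^{\tilde\pi}(Y)\ge P^{\tilde\pi}[Y]\ge\tilde p/4\ge q_u\theta_u/8.$$

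*Step 4: the second perturbation selects the action.* Take $x\in Y$. With probability $1/H$, the step $h'$ is the layer of $x$. In that case $x$ is visited with probability $\rho^{\tilde\pi}(x)$, whatever $a'$ and $\xi'$ are. We now use Lemma 2(a) and $b\le B\le128w\gamma$.

- If $x\in U_j$, the event $B'>B+1$ has probability $B/(B+1)\ge b/(144w\Gamma)$.
- If $x\in Y\setminus U_j$, the action $\pi(x)$ is played with probability at least $\frac1K\cdot\frac B{B+16\gamma}\ge b/(144wK\gamma)$.

In either case, $x$ contributes at least $b\,\rho^{\tilde\pi}(x)/(144wH)$ to the conditional value of the left side of (12).

The draws for different units are disjoint events. Summing over $x\in Y$ and over heavy units, and using (13), the left side of (12) is at least

$$\sum_{u\text{ heavy}}\frac\eta{2b\,dH}\cdot\frac b{144wH}\cdot\frac{q_u\theta_u}8\ \ge\ \frac{\eta p}{36864\,w^2H}\ \ge\ \alpha p.\qquad∎$$

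### B.4 Every model that fits is accurate

For $\epsilon>0$, define $m_\epsilon=KLsw\Gamma/(\alpha\epsilon)$.

**Lemma 4.** *Let $\epsilon\ge\eta$ be an integer power of two and let $t\le n$. If at least $40\ell m_\epsilon$ good episodes precede $t$, then every model that fits at time $t$ is $\epsilon$-accurate. No condition on the width of that model is needed.*

*Proof.* For $\epsilon\ge4$, every model is $\epsilon$-accurate. Let $\epsilon\le2$, assume the claim for $2\epsilon$ at all times, and write $m=m_\epsilon\ge1$. Define $\mu$ and $U_j$ with this $\epsilon$.

By the induction hypothesis, a good episode with at least $40\ell m_{2\epsilon}=20\ell m$ good predecessors is useful. So at least $20\ell m-1$ useful episodes precede $t$.

*The unfilled set shrinks.* Put $v_j=\mu(U_j)/w$, which is at most $1/\epsilon$ by (8). Fix $v\ge1/\Gamma$ and consider the useful episodes with $v_j\in(v,2v]$.

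For each of them, the policy given by (9) for $U_j$ satisfies the hypothesis of Lemma 3 with $G=\emptyset$, $\gamma=\Gamma$ and $p\ge\epsilon v$. Hence $f_j(U_j)\ge\alpha\epsilon v/\Gamma$. Applying (10) from the first such episode, their number is at most

$$\frac{2KLs\cdot2vw}{\alpha\epsilon v/\Gamma}=4m.$$

Since $\Gamma/\epsilon\le\ell e^\ell\le e^{2\ell}$ and $\ell\ge2$, at most $4\ell$ such ranges cover $(1/\Gamma,1/\epsilon]$. Thus at most $16\ell m$ useful episodes have $v_j>1/\Gamma$.

Let $J$ be the set of the remaining useful episodes before $t$. By this count, and by (10) applied from the first element of $J$,

$$|J|\ge4\ell m-1>3m,\qquad\Gamma\sum_{j\in J}f_j(U_j)\le2KLsw.\tag{14}$$

*Large errors are expensive to reach.* Let $M'$ fit at time $t$. Fix a policy $\pi$, a step $h$ and a level $y\in(0,3/2]$. Put

$$G=\{x\in\mathcal X_h:e_{M'}(x,\pi(x))>y\},\qquad\gamma=8H\ell y\le\Gamma.$$

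We claim that

$$\rho^\pi(G)\le\frac{\Delta(\pi)+\epsilon}{8H\ell y}.\tag{15}$$

If not, Lemma 3 applies in every episode of $J$, with $p\ge\rho^\pi(G)\ge\epsilon/\gamma$. By (6), $\sum_{j<t}\sum_{x\in G}\bar\rho_j(x,\pi(x))\le s/y^2$. Summing (12) over $J$ and using (14) gives

$$|J|\,\frac{\alpha\epsilon}\gamma\le\frac{K\gamma s}{y^2}+2KLsw.$$

Hence $|J|\le\frac{Ks}{\alpha\epsilon}\big((8H\ell)^2+2Lw\Gamma\big)\le3m$. This contradicts (14) and proves (15).

*Integration.* Integrate (15) over $y$ from $\eta/(8H)$ to $3/2$, and bound $\rho^\pi(G)$ by one for smaller $y$. The logarithm of the ratio of the endpoints is $\ell$, so

$$\sum_{x\in\mathcal X_h}\rho^\pi(x)\,e_{M'}(x,\pi(x))\le\frac\eta{8H}+\frac{\Delta(\pi)+\epsilon}{8H}\le\frac{\Delta(\pi)+\epsilon}{4H}.$$

Summing over $h$ and applying Lemma 1(a) shows that $M'$ is $\epsilon$-accurate. ∎

### B.5 Expected regret

The bound (3) is trivial for $n=1$, so let $n\ge2$. Put

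$$\bar S=\frac1{n-1}\sum_{j<n}S_j,\qquad s=1+8S_n+16\bar S.$$

By Lemma 1(b), the left side of (6) is at most $4S_n$ for $M'=M^\star$ and $t=n$. So **the environment fits at time $n$**.

For $M'=M_j$ and $t=j$, Lemma 1(b) and the triangle inequality through $M^\star$ bound the left side of (6) by $8(S_n+S_j)$. Every $j<n$ with $S_j\le2\bar S$ is therefore good. There are at least $(n-1)/2\ge n/4$ such episodes.

Substituting the constants gives $40\ell m_\epsilon\le\Lambda s/(\eta\epsilon)$, where $\Lambda=2^{39}(\kappa d)^4H^9K\ell^3$. Let

$$\epsilon_0=\max\{\eta,\ 4\Lambda s/(\eta n)\},$$

and let $\epsilon$ be the power of two in $[\epsilon_0,2\epsilon_0)$. By Lemma 4, $M^\star$ is $\epsilon$-accurate. By (7) and Lemma 2(b),

$$\mathbb E_{\pi\sim p_n}\Delta_{M^\star}(\pi)\le\tfrac54\eta\ell^2+\epsilon_0\le2\eta\ell^2+\frac{4\Lambda s}{\eta n}.$$

This holds for every context and every realization of the models. The context $c_n$ is independent of $M_1,\dots,M_n$, and $\mathbb Es\le25\beta$. Averaging proves (3) with $C=2^{46}$. Summing over $n\le N$ gives the regret bound; if the prescribed $\eta$ equals one, that bound follows from $R(N)\le N$. ∎

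## Appendix C. Residuals of fitted models

### C.1 Proof of Corollary 1

We use the standard likelihood argument [31].

**Lemma 5.** *Suppose that $M_n$ lies in a finite nonrandom class $\mathcal M_n$, and that its likelihood on the first $n-1$ episodes is at least that of $M^\star$. Then $\mathbb ES_n\le2\log|\mathcal M_n|$.*

*Proof.* For a fixed $M$, let $Z_j(M)$ be the likelihood ratio of $M$ to $M^\star$ on episode $j$. Let $\delta_j(M)$ be the mean of $D^2(P_M^\pi,P_{M^\star}^\pi)$ over the context and $\pi\sim p_j$.

Given the past and $M_j$, the mean of $\sqrt{Z_j(M)}$ is $1-\delta_j(M)/2\le e^{-\delta_j(M)/2}$. Hence $\prod_{j<n}\sqrt{Z_j(M)}\,e^{\delta_j(M)/2}$ has mean at most one.

Sum over $M\in\mathcal M_n$ and keep only the term of $M_n$, for which $\prod_{j<n}Z_j\ge1$. This gives

$$\mathbb E\exp\Big(\tfrac12\sum_{j<n}\delta_j(M_n)\Big)\le|\mathcal M_n|.$$

Jensen's inequality completes the proof. ∎

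Corollary 1 follows from Theorem 1 with $\beta=2\log|\mathcal M|$. ∎

### C.2 Proof of Corollary 2

We have $S_1=0$, so let $n\ge2$ and let $\phi$ maximize $I$. We complete the agent's tabular model with a decoder that exists only in the analysis. For $x'\in\mathcal X_{h+1}$, put

$$\omega(x')=\mathsf N_h^{\phi^\star}(\phi^\star(x'))\,o(x'),\qquad\Omega_h(z')=\sum_{x'\in\mathcal X_{h+1}:\,\phi(x')=z'}\omega(x'),$$

and define

$$M_n(r,x'\mid x,a)=\widehat T_h\big(r,\phi(x')\mid\phi(x),a\big)\,\frac{\omega(x')}{\Omega_h(\phi(x'))}.$$

The kernel $\widehat T_h$ gives positive probability only to observed codes, and these have $\Omega_h>0$ almost surely. So $M_n$ is a model of width $(d,1)$. Its perturbed action values depend on $x$ only through its layer and $\phi(x)$, and they equal the tabular ones. The agent therefore runs Algorithm 1 with $M_n$.

We next compare likelihoods. Let $A$ be the sum of $\log\omega(x')$ over all observed transitions. Both $\Omega_h$ and $\mathsf N_h^\phi$ have total mass $n-1$, so the log-likelihood of $M_n$ is

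$$I(\phi)+A+\sum_{h,z'}\mathsf N_h^\phi(z')\log\frac{\mathsf N_h^\phi(z')}{\Omega_h(z')}\ \ge\ I(\phi)+A.$$

Replacing $T^\star$ by the empirical frequencies under $\phi^\star$ can only increase the likelihood of $M^\star$. Its log-likelihood is thus at most $I(\phi^\star)+A\le I(\phi)+A$.

Finally, $M_n$ is determined by $\phi$ and by at most $2Hd^2K+Hd$ counts in $\{0,\dots,n-1\}$. It therefore lies in a nonrandom class of size at most $|\Phi|\,n^{3Hd^2K}$. By Lemma 5, Theorem 1 applies with $\beta=1+2\log|\Phi|+6Hd^2K\log N$. ∎
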